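# A short proof of support recovery with $\mathbb{L}_2$-Boosting algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the support recovery theorem of Champion, Cierco-Ayrolles, Gadat and Vignes, in which the number of predictors may grow exponentially with the sample size $n$. A single induction shows that, while the largest residual correlation exceeds the sampling error, each Boosting step selects an active variable and lowers the risk. No auxiliary algorithm, greedy approximation theorem or prior consistency result is needed. Active coefficients may be as small as $(\log n)^{-\kappa}$ for any $\kappa<1$, whereas the original proof needs $\kappa<\kappa^*$ with $\kappa^*<1/6$. The noise needs only a finite variance. Read literally, the original statement fails in three degenerate situations, for which counterexamples are given.

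**Keywords** Boosting, regression, support recovery, high dimension.

## 1 Introduction

**Context of the work** A response $Y=f(X)+\varepsilon$ is observed $n$ times, where

$$f=\sum_{j=1}^{p}a_jg_j$$

and the known dictionary $(g_j)$ may be much larger than the sample. $\mathbb{L}_2$-Boosting repeatedly finds the element most correlated with the current residual and moves a fraction $\gamma$ of the way in that direction. The main result of Champion et al. [CCGV14, Theorem 2.3] concerns a run of order $\log n$ steps. It says that only active variables are selected under Tropp's exact recovery condition. It also says that all of them are selected if the active Gram matrix and the active coefficients are suitably bounded from below.

The original proof builds on the consistency argument of Bühlmann [Büh06]. It introduces a "phantom" algorithm and bounds its distance from the real one by a quantity growing like $(5/2)^k$. It then applies a version with shrinkage of Temlyakov's approximation theorem [Tem00] to the phantom, treats separately the event where this is not possible, and transfers the rate back. The support is examined after these steps.

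All of these steps can be omitted. The empirical and population correlations of one and the same residual differ by at most the sampling error times an $\ell_1$ norm of coefficients. The decrease of the risk keeps that norm of order $\sqrt k$, and this in turn guarantees the next decrease.

**Related works** The ingredients are classical. The energy identity and geometric convergence of matching pursuit in finite dimension go back to Mallat and Zhang [MZ93]. Inequality (3) below is due to Tropp [Tro04]. The closest argument is that of Gribonval and Vandergheynst [GV06], who combine the two to obtain correct selection and geometric convergence for deterministic matching pursuits. Their stability bounds involve the approximation error in Hilbert norm, which does not vanish for regression noise.

Stopping at a correlation threshold, with a margin in Tropp's condition, is taken from the analyses of Orthogonal Matching Pursuit in [Zha09] and [CW11]. An $\ell_1$ bound of order $\sqrt k$ for Boosting appears in [FGM17]. The concentration lemma is a standard inequality of Nemirovski type [DGVW10]. The contribution here is to join these ideas in one induction that handles noise, shrinkage and random design together.

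On neighbouring questions, [LSK16] gives prediction rates, and [Vog18] shows that a nullspace property does not suffice for Boosting to recover the parameter. More recently, [KSV26] proves exact recovery for a different procedure based on multiple testing, and [Tio26] studies greedy selection when $\log p$ is proportional to $n$.

**Organisation of the paper** Section 2 states the results and outlines the argument. Section 3 comments on the multi-task case. Section 4 gives the counterexamples, and Section 5 concludes. The Appendix contains the complete proofs, which use no result from the works above.

## 2 Greedy algorithms

### 2.1 The Boosting algorithm in the noisy regression framework

The observations $Y_i=f(X_i)+\varepsilon_i$, $1\le i\le n$, are i.i.d., and the dictionary and coefficients may depend on $n$. Write

$$\langle u,v\rangle=\mathbb{E}[u(X)v(X)],\qquad \|u\|^2=\langle u,u\rangle,\qquad \langle u,v\rangle_{(n)}=\frac1n\sum_{i=1}^nu(X_i)v(X_i).$$

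The last notation extends in the obvious way to $Y$ and $\varepsilon$. Let $\mathcal S=\{j:a_j\ne0\}$ and $S=|\mathcal S|$.

**Algorithm 1** (Algorithm 2 of [CCGV14]). Fix $\gamma\in(0,1]$ and set $b^0=0\in\mathbb R^p$. For $k=0,1,\dots$, put

$$G_k=\sum_jb^k_jg_j,\qquad z_k(j)=\langle Y-G_k,g_j\rangle_{(n)},\qquad c_k=\max_j|z_k(j)|.$$

- **Step 1.** Choose any $j_{k+1}$ with $|z_k(j_{k+1})|=c_k$.
- **Step 2.** Obtain $b^{k+1}$ by adding $\gamma z_k(j_{k+1})$ to coordinate $j_{k+1}$ of $b^k$.

The unobserved residual is $R_k=f-G_k$. For a level $\tau>0$, define the observable time

$$T=\inf\{k\ge0:c_k\le\tau\}.$$

"With high probability" means with probability tending to one. The notation $u_n\ge n^{-o(1)}$ means that $n^\eta u_n\to+\infty$ for every $\eta>0$. Positive constants and negative powers of $\log n$ have this property.

### 2.2 Stability of support recovery

#### 2.2.1 Ultra-high dimensional case

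The hypotheses keep the names they have in [CCGV14]. The constants $M,\xi,\sigma,B,\lambda,\kappa$ are positive and independent of $n$.

**Hypothesis $\mathbf{H_{dim}}$**

1. $\|g_j\|=1$ and $|g_j(X)|\le M$ for all $j$.
2. $\log p=O(n^{1-\xi})$, where $\xi\in(0,1)$.
3. The noise is centred and independent of $X$, and $\mathbb E\varepsilon^2\le\sigma^2$.
4. $\|a\|_1\le B$.

Item 3 is weaker than the original, which asks for more than $4/\xi$ moments.

Let $D_{\mathcal S}$ be the map $\theta\mapsto\sum_{j\in\mathcal S}\theta_jg_j$, and let $D_{\mathcal S}^+$ be its pseudo-inverse for $\langle\cdot,\cdot\rangle$. Put $\rho=\max_{j\notin\mathcal S}\|D_{\mathcal S}^+g_j\|_1$, with $\rho=0$ if $\mathcal S$ or its complement is empty.

**Hypothesis $\mathbf{H_S}$** The inequality $\rho<1$ holds uniformly in $n$ or, more generally, $1-\rho\ge n^{-o(1)}$.

**Hypothesis $\mathbf{H_{RE^-}}$** $\|D_{\mathcal S}\theta\|^2\ge\lambda\|\theta\|_2^2$ for all $\theta\in\mathbb R^{\mathcal S}$.

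**Hypothesis $\mathbf{H_{SNR}}$** For some $\kappa\in(0,1)$, $|a_j|\ge(\log n)^{-\kappa}$ for all $j\in\mathcal S$.

Hypotheses $\mathbf{H_S}$ and $\mathbf{H_{RE^-}}$ are stated for the population inner product, as in the proofs of [CCGV14]. They may equally be imposed on the sample matrix (Remark 1 in the Appendix).

**Theorem 2.1 (Support recovery)** *Assume $\mathbf{H_{dim}}$ and $\mathbf{H_S}$. Fix $\gamma\in(0,1]$, $C>0$ and $\alpha\in(0,\xi/2)$. Put $k_n=\lfloor C\log n\rfloor$, $\tau=n^{-\alpha}$ and $N=\min(k_n,T)$. The following hold with high probability.*

*(i) The indices $j_1,\dots,j_N$ belong to $\mathcal S$.*

*(ii) Under $\mathbf{H_{RE^-}}$ and $\mathbf{H_{SNR}}$, $\operatorname{sign}(b^N)=\operatorname{sign}(a)$. In particular, $\{j_1,\dots,j_N\}=\mathcal S$.*

*(iii) If $\gamma<1$, $\|f\|\ge n^{-o(1)}$ and $C\log\frac1{1-\gamma}<\alpha$, then $N=k_n$.*

Taking $\alpha$ close to $\xi/2$ in (iii) removes the threshold and gives the theorem of Champion et al.

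**Corollary 2.2 (Fixed number of iterations)** *Assume $\mathbf{H_{dim}}$, $\mathbf{H_S}$, $\gamma<1$ and $\|f\|\ge n^{-o(1)}$. Run Algorithm 1 for $\lfloor C\log n\rfloor$ steps, where*

$$0<C<C_\gamma:=\frac{\xi}{2\log(1/(1-\gamma))}.$$

*(i) With high probability, every selected variable is active.*

*(ii) If $\mathbf{H_{RE^-}}$ and $\mathbf{H_{SNR}}$ also hold, with any $\kappa<1$, then the selected set equals $\mathcal S$ with high probability.*

The number of iterations in [CCGV14] is $C\log n$ for some $C<\xi/(4\log3)$. The corollary provides such a $C$ for every $\gamma<1$, and it allows all of them when $\gamma\le8/9$. It also removes the original restriction $\kappa<(2-\gamma)/(2(6-\gamma))$. In (ii), the condition on $\|f\|$ is automatic when $f\ne0$, because $\|f\|^2\ge\lambda(\log n)^{-2\kappa}$.

Three provisos of the corollary are not written in [CCGV14]: $\gamma<1$, a signal that does not vanish too fast, and a margin $1-\rho$ that does not vanish too fast. Section 4 shows that the statement is false if any one of them is deleted. Theorem 2.1 dispenses with the first two by stopping at $T$. No stopping rule can dispense with the third.

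The proof runs as follows. If the earlier steps were correct and lowered $\|R_k\|^2$ enough, then $\|b^k\|_1=O(\sqrt k)$, so $z_k(j)$ is uniformly close to $\langle R_k,g_j\rangle$. As long as $c_k>\tau$, the next step is then correct and lowers the risk too. This gives (i). Under $\mathbf{H_{RE^-}}$ the decrease is geometric, which gives (ii). Finally, one step leaves at least a fraction of about $1-\gamma$ of $c_k$, which gives (iii).

#### 2.2.2 High dimensional case

The same argument handles polynomially small coefficients.

**Hypothesis $\mathbf{H^+_{SNR}}$** $|a_j|\ge n^{-\kappa}$ for all $j\in\mathcal S$.

**Proposition 2.3** *Assume $\mathbf{H_{dim}}$, $\mathbf{H_S}$, $\mathbf{H_{RE^-}}$ and $\mathbf{H^+_{SNR}}$ with $\kappa<\xi/4$. Let $\tau=n^{-3\xi/8}$ and $\beta>\kappa$. With high probability, $T\le n^\beta$, $\{j_1,\dots,j_T\}=\mathcal S$ and $\operatorname{sign}(b^T)=\operatorname{sign}(a)$.*

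When $p$ is polynomial in $n$, every $\xi<1$ is admissible, and hence so is every $\kappa<1/4$. This contains the range announced in [CCGV14, Section 2.3.2], which lies below $1/12$. Example 1 shows that polynomially long runs require a stopping rule.

## 3 Multi-task situations

Consider $m$ responses $Y^i=f^i(X)+\varepsilon^i$ that satisfy the hypotheses uniformly in $i$. Suppose that $\log m=O(n^{1-\xi})$ and that $\mathbb E\max_i(\varepsilon^i)^2$ is bounded. The proof of Lemma A.1, with $d=p^2+pm$, bounds the sampling error of all tasks at once. The rest of the argument is deterministic, so Theorem 2.1 holds simultaneously for all tasks.

A Boost-Boost iteration of [CCGV14] chooses a task and performs one step of Algorithm 1 on it. Suppose that each task is withdrawn after its own $N$ steps. Under the hypotheses of (ii), any rule for choosing tasks then recovers all supports within $mk_n$ iterations, with high probability. This is a variant of [CCGV14, Theorem 3.4]. Full recovery without the withdrawal of tasks is not claimed.

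## 4 Counterexamples

**Example 1 (Long runs, unit steps and vanishing signals)** Let $g_1(X),\dots,g_p(X),\varepsilon$ be independent uniform signs, with $p=\lceil\exp(n^{1-\xi})\rceil$. Let $f=a_1g_1$ with $0<a_1\le1$. Then $\rho=0$ and $\lambda=1$.

The variables $\langle\varepsilon,g_j\rangle_{(n)}$ are independent averages of $n$ independent signs. By Stirling's formula, each exceeds $n^{-\xi/2}$ with probability at least $\exp(-(\frac12+o(1))n^{1-\xi})$. With high probability, one of those with $j\ge2$ therefore does so.

Put $e=\langle\varepsilon,g_1\rangle_{(n)}=O_P(n^{-1/2})$. If the first $k$ steps select $g_1$, then

$$z_k(1)=(1-\gamma)^k(a_1+e),\qquad Y-G_k=\varepsilon+(z_k(1)-e)g_1.$$

Suppose that $(1-\gamma)^ka_1=o(n^{-\xi/2})$. Then $z_k(1)=o_P(n^{-\xi/2})$, while $\max_{j\ge2}|z_k(j)|\ge(1-o_P(1))n^{-\xi/2}$. With high probability, an inactive variable is thus selected within $k+1$ steps.

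- With $a_1=1$ and $\gamma=1$, this happens by the second step.
- With $a_1=1$, $\gamma<1$ and $C>C_\gamma$, it happens by step $k_n$. The constant $C_\gamma$ is therefore sharp.
- With $a_1=1/n$, it happens at the first step.

Even with $p=2$ and $a_1=1$, a run of $n^\beta$ steps fails. At the end of such a run $z_k(1)$ would be exponentially small, while $\sqrt n\,z_k(2)$ would be asymptotically standard normal.

**Example 2 (Vanishing margin)** Let $X$ be uniform on $[0,1]$, let $\varepsilon$ be standard normal, and put $u_n=(\log\log n)/n$. Take $p=2$, $g_1=1$, $g_2=1-2\cdot\mathbf 1_{[0,u_n]}$ and $f=a_1g_1$ with $a_1=(\log n)^{-\kappa}$. Then $\rho=1-2u_n<1$. Both initial correlations are positive with high probability, and

$$z_0(1)-z_0(2)=\frac2n\sum_{i:X_i\le u_n}(a_1+\varepsilon_i).$$

The sum has $(1+o_P(1))\log\log n$ terms, and $a_1\sqrt{\log\log n}\to0$. The first selected variable is therefore inactive with probability tending to $1/2$.

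## 5 Concluding remarks

Support recovery for $\mathbb L_2$-Boosting can be proved without its general consistency theory. The factor $(5/2)^k$, the higher moments of the noise and the smallness of $\kappa$ all came from the method of proof. The logarithmic limit on a prescribed number of iterations is real, and its exact constant is $C_\gamma$.

## A Appendix: Stability results for Boosting algorithms

### A.1 Concentration inequality

All the randomness is controlled through

$$\zeta=\max\Big\{\max_{j,l}\big|\langle g_j,g_l\rangle_{(n)}-\langle g_j,g_l\rangle\big|,\ \max_j\big|\langle\varepsilon,g_j\rangle_{(n)}\big|\Big\}.$$

**Lemma A.1** *Under $\mathbf{H_{dim}}$, $\zeta=O_P(n^{-\xi/2})$.*

**Proof** Let $Z_i$ be the vector of the $d=p^2+p$ numbers $g_j(X_i)g_l(X_i)$ and $\varepsilon_ig_j(X_i)$, so that $n\zeta=\|\sum_i(Z_i-\mathbb EZ_i)\|_\infty$. Take an independent copy $(Z_i')$ and independent uniform signs $(s_i)$, and put $W=\|\sum_is_iZ_i\|_\infty$. By Jensen's inequality and symmetry,

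$$n\,\mathbb E\zeta\le\mathbb E\Big\|\sum_is_i(Z_i-Z_i')\Big\|_\infty\le2\,\mathbb EW.$$

Condition on $(Z_i)$ and put $v=\sum_i\|Z_i\|_\infty^2$. Since $\cosh x\le e^{x^2/2}$, every $t>0$ satisfies

$$e^{t\,\mathbb E_sW}\le\mathbb E_se^{tW}\le2d\,e^{t^2v/2}.$$

Optimising in $t$ gives $\mathbb E_sW\le\sqrt{2v\log(2d)}$. As $\mathbb Ev\le n(M^4+M^2\sigma^2)$ and $\log(2d)=O(n^{1-\xi})$, it follows that $\mathbb E\zeta=O(n^{-\xi/2})$. Markov's inequality concludes. □

### A.2 The induction

The next lemma is deterministic.

**Lemma A.2** *Assume $\|g_j\|=1$ for all $j$ and $\|a\|_1\le B$. For an integer $K\ge1$, put $N=\min(K,T)$ and $\delta=\zeta(1+B+B\sqrt{2K})$. Suppose that $\rho<1$ and*

$$4\delta\le(1-\rho)\tau.\tag{1}$$

*(a) For $0\le k<N$, $\ j_{k+1}\in\mathcal S$ and $\|R_{k+1}\|^2\le\|R_k\|^2-\gamma c_k^2/2$.*

*(b) Assume $\mathbf{H_{RE^-}}$ and $S\ge1$. Then $\|R_k\|^2\le B^2e^{-\gamma\lambda k/(4S)}$ for $k\le N$. If $T\le K$, then also $\|R_T\|^2\le2S\tau^2/\lambda$.*

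**Proof of (a)** Let $k\le N$, and assume (a) for all indices below $k$. Then $b^k$ is supported in $\mathcal S$. Summing the risk inequalities gives $\gamma\sum_{l<k}c_l^2\le2\|f\|^2\le2B^2$. By Cauchy–Schwarz,

$$\|b^k\|_1\le\gamma\sum_{l<k}c_l\le B\sqrt{2K}.$$

Since $Y-G_k=\varepsilon+\sum_i(a_i-b_i^k)g_i$, every $j$ satisfies

$$|z_k(j)-\langle R_k,g_j\rangle|\le\zeta(1+\|a-b^k\|_1)\le\delta,\qquad\text{and hence}\quad|\langle R_k,g_j\rangle|\le c_k+\delta.\tag{2}$$

Now let $k<N$. Then $c_k>\tau$, so (1) gives $4\delta<(1-\rho)c_k$. The residual $R_k$ lies in the span of the active elements, and the orthogonal projection of $g_j$ on this span is $D_{\mathcal S}D_{\mathcal S}^+g_j$. For $j\notin\mathcal S$, therefore,

$$|\langle R_k,g_j\rangle|=|\langle R_k,D_{\mathcal S}D_{\mathcal S}^+g_j\rangle|\le\rho\max_{i\in\mathcal S}|\langle R_k,g_i\rangle|.\tag{3}$$

With (2), this gives $|z_k(j)|\le\rho(c_k+\delta)+\delta<c_k$. Hence $j_{k+1}\in\mathcal S$.

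Finally, write $j=j_{k+1}$. Using (2), $\delta\le c_k/4$ and $\gamma\le1$,

$$\|R_k\|^2-\|R_{k+1}\|^2=2\gamma z_k(j)\langle R_k,g_j\rangle-\gamma^2c_k^2\ \ge\ 2\gamma c_k(c_k-\delta)-\gamma c_k^2\ \ge\ \gamma c_k^2/2.$$

This closes the induction. It also establishes (2) for every $k\le N$.

**Proof of (b)** Let $k\le N$ and $\theta=a-b^k$, which is supported in $\mathcal S$. By (2), Cauchy–Schwarz and $\mathbf{H_{RE^-}}$,

$$\|R_k\|^2=\sum_{i\in\mathcal S}\theta_i\langle R_k,g_i\rangle\le\sqrt S\,\|\theta\|_2(c_k+\delta)\le\sqrt{S/\lambda}\;\|R_k\|(c_k+\delta).$$

Since $\delta\le\tau/4$ and $(5/4)^2<2$, this yields $\|R_k\|^2\le(2S/\lambda)\max(c_k,\tau)^2$. For $k=T$, this is the second claim. For $k<N$, it turns (a) into

$$\|R_{k+1}\|^2\le\Big(1-\frac{\gamma\lambda}{4S}\Big)\|R_k\|^2,$$

which gives the first claim. □

### A.3 Proof of support recovery (Theorem 2.1)

**Proof of (i)** Take $K=k_n$. By Lemma A.1, $\delta=O_P(n^{-\xi/2}\sqrt{\log n})$. Since $\alpha<\xi/2$ and $1-\rho\ge n^{-o(1)}$, condition (1) holds with high probability. Apply Lemma A.2(a). □

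**Proof of (ii)** Work on the event (1). If $S=0$, then (i) forces $N=0$ and $b^N=a=0$. Otherwise, $\mathbf{H_{SNR}}$ and $\|a\|_1\le B$ give $S\le B(\log n)^\kappa$, so $k_n/S$ is at least of order $(\log n)^{1-\kappa}$. By Lemma A.2(b),

$$\lambda\|a-b^N\|_2^2\le\|R_N\|^2\le\max\Big\{B^2e^{-\gamma\lambda k_n/(4S)},\ \frac{2S}{\lambda}n^{-2\alpha}\Big\}=o\big((\log n)^{-2\kappa}\big).$$

For large $n$, it follows that $|a_j-b_j^N|<|a_j|$ for every $j\in\mathcal S$. By (i), $b^N$ vanishes outside $\mathcal S$. The signs therefore agree, and every active index has been selected. □

**Proof of (iii)** For $j=j_{k+1}$, the update gives $z_{k+1}(j)=(1-\gamma\langle g_j,g_j\rangle_{(n)})z_k(j)$. Hence

$$c_{k+1}\ge(1-\gamma-\zeta)c_k.$$

Also, (2) with $k=0$ gives $\|f\|^2=\sum_ja_j\langle f,g_j\rangle\le B(c_0+\delta)$.

Choose $q\in(0,1-\gamma)$ with $C\log(1/q)<\alpha$. With high probability, $1-\gamma-\zeta\ge q$ and $\delta\le\|f\|^2/(2B)$. For large $n$ and all $k\le k_n$, this gives

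$$c_k\ge q^kc_0\ge n^{-C\log(1/q)}\,\frac{\|f\|^2}{2B}>n^{-\alpha}.$$

Thus $T>k_n$. □

**Remark 1** Suppose that $\mathbf{H_S}$ holds instead, with high probability, for the sample matrix $(g_j(X_i))$. Then (3) holds for $\langle\cdot,\cdot\rangle_{(n)}$. So does (2), because $|z_k(j)-\langle R_k,g_j\rangle_{(n)}|\le\zeta$. The deduction that $j_{k+1}\in\mathcal S$ is unchanged, and (3) is used nowhere else.

Similarly, the empirical and population Gram matrices on $\mathcal S$ differ by at most $S\zeta$ in operator norm. This is $o_P(1)$ in Theorem 2.1(ii) and in Proposition 2.3. The empirical form of $\mathbf{H_{RE^-}}$ therefore implies the population form, with constant $\lambda/2$, for large $n$.

### A.4 Proof of Proposition 2.3

It suffices to treat $\kappa<\beta<\xi/4$. Take $K=\lfloor n^\beta\rfloor$. Then $\delta=O_P(n^{(\beta-\xi)/2})$ and $(\beta-\xi)/2<-3\xi/8$, so (1) holds with high probability. Work on this event. If $S=0$, Lemma A.2(a) forces $T=0$ and the claim holds. Otherwise, $1\le S\le Bn^\kappa$.

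If $T\ge K$, the two parts of Lemma A.2 at $k=K-1$ give

$$\gamma\tau^2/2\le\|R_{K-1}\|^2\le B^2e^{-\gamma\lambda(K-1)/(4S)}.$$

This is impossible for large $n$, since $\beta>\kappa$. Hence $T<K$, the indices $j_1,\dots,j_T$ are active, and

$$\|a-b^T\|_2^2\le2S\tau^2/\lambda^2=O(n^{\kappa-3\xi/4})=o(n^{-2\kappa}).$$

The signs agree as in the proof of Theorem 2.1(ii). □
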